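# Value Functions without Regularity and the Maximum Principle for Infinite-Horizon Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We link the infinite-horizon maximum principle to dynamic programming with no assumption on the value function, which may be discontinuous and take infinite values. The data are measurable in time and, on bounded time intervals, Lipschitz in the state near the optimal arc. The state constraint is inactive along that arc. We prove that some nontrivial, possibly abnormal, multiplier is normal to the epigraph of the value function at every instant. The normal cone is defined by continuous deformations and need not be convex. For a Lipschitz value function, the result implies the known inclusion of the adjoint variable in Clarke's generalized gradient, and it can be strictly stronger. An example with $C^1$ data and a continuous value function shows that the statement is false for Clarke's normal cone. Normality and a transversality condition at infinity follow under additional conditions on the value function.

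**Key Words:** Nonsmooth maximum principle; Infinite horizon; Value function; Sensitivity relation; Weak slope; Transversality condition.

**MSC2020:** 49K15, 49L20, 49J52.

## 1 Introduction

The adjoint equation and the maximum condition of Pontryagin et al. [18] survive the passage to an infinite horizon. As Halkin [11] showed, however, the natural boundary condition at infinity may fail, and the multiplier of the cost may vanish. Dynamic programming offers a substitute for the missing condition. If the value function $V$ is smooth, the adjoint variable along an optimal arc $x_0(\cdot)$ should satisfy the sensitivity relation $-p(t)=\nabla_xV(t,x_0(t))$.

For Lipschitz value functions this relation has a developed theory. In a finite horizon, Clarke and Vinter [8] proved the inclusion $-p(t)\in\partial_xV(t,x_0(t))$ for almost every $t$, where $\partial_x$ is Clarke's generalized gradient. See also Vinter [22] and Bettiol, Frankowska and Vinter [3]. Sagara [19, Theorem 3.1], building on Ye [23], extended the inclusion to an infinite horizon. He assumes that $V(t,\cdot)$ is uniformly Lipschitz on a tube about the optimal arc, together with several integrability conditions on $[0,\infty)$. Later work treats other optimality criteria (Khlopin [15]), state constraints (Basco, Cannarsa and Frankowska [2]) and Banach spaces (Frankowska and Sagara [10]).

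Lipschitz continuity of $V$ is a real restriction. It can be lost with smooth data when discounting is weak, or when a constraint is imposed at infinity. The results closest to ours are those of Cannarsa and Frankowska [6]. For continuous $V$, they obtain a possibly abnormal maximum principle with a relation at the initial time. For lower semicontinuous $V$, they obtain relations along the arc for a dense set of initial states. For arbitrary initial states, their relations along the arc require Lipschitz continuity. Bokanowski, Désilles and Zidani [4] handle non-Lipschitz finite-horizon problems through an auxiliary value function. Khlopin [16] dispenses with asymptotic assumptions by working with gradients of the cost instead of $V$.

The purpose of this paper is to prove a sensitivity relation for an arbitrary value function, an arbitrary initial state and every time. We assume that the data are Lipschitz in the state near the optimal arc on bounded time intervals, and that the state constraint is inactive along this arc. Theorem 3.1 then gives a nontrivial multiplier $(p(\cdot),\lambda)$ of the maximum principle such that

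$$(-p(t),-\lambda)\in\mathcal N\big(\operatorname{epi}V(t,\cdot),\,(x_0(t),V(t,x_0(t)))\big)\quad\text{for every }t\ge0 .$$

Roughly, the cone $\mathcal N$ consists of the linear forms that no continuous deformation of the set can increase at a definite rate. When $\lambda=1$ and $V(t,\cdot)$ is continuous, the relation implies that $x_0(t)$ is a critical point of $V(t,\cdot)+\langle p(t),\cdot\rangle$ in the sense of the weak slope.

The theorem contains that of [19] and removes its exceptional null set. Even for Lipschitz $V$, its conclusion can be strictly stronger than the inclusion in the Clarke or Michel–Penot gradient (Example 5.1). A different normal cone is needed, because Clarke's cone gives a false statement (Example 5.2).

The proof borrows several ideas. Perturbing the state along the way and measuring the perturbation by $V$ is due to Clarke and Vinter [8]. The cone $\mathcal N$ is a one-scale variant of the weak slope of Degiovanni and Marzocchi [9], Ioffe and Schwartzman [12] and Katriel [14]. Tangent vectors realized by continuous maps were introduced by Campa and Degiovanni [5], and Vichery [21] studies a related homological subdifferential. Fixed point proofs of nonsmooth maximum principles, and the use of Michel–Penot gradients in them, are found in Sussmann [20]. Our contribution is a fixed point argument in which the adjoint arc itself selects the deformations to be applied to the epigraphs.

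We do not treat active state constraints. Nor do we claim to contain the one-sided relations with superdifferentials that are known for differentiable data, such as those in [15].

## 2 Preliminary

We write $B$ and $\bar B$ for the open and closed Euclidean unit balls, and $[a]^+=\max\{a,0\}$. The Lebesgue and Borel $\sigma$-algebras are denoted by $\mathscr L$ and $\mathscr B^n$.

Let $\phi$ be Lipschitz of rank $K$ near $x$. Its Clarke generalized gradient [7] is $\partial\phi(x)$. Its Michel–Penot derivative [17] is

$$\phi^\diamond(x;v)=\sup_{w}\ \limsup_{h\downarrow0}\frac{\phi(x+hw+hv)-\phi(x+hw)}{h}.$$

This is subadditive in $\phi$. As a function of $v$, it is the support function of a nonempty compact convex set $\partial^\diamond\phi(x)\subset\partial\phi(x)\subset K\bar B$. This set is $\{\nabla\phi(x)\}$ if $\phi$ is differentiable at $x$.

We use the following elementary fact twice.

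**(U)** If the functions $\psi_h$ have a common Lipschitz rank on a compact set and $\limsup_{h\downarrow0}\psi_h\le0$ pointwise, then $\limsup_{h\downarrow 0}\max\psi_h\le0$.

**Definition 2.1.** Let $z\in E\subset\mathbb R^N$. A vector $\zeta\in\mathbb R^N$ is *noncritical* for $E$ at $z$, with rate $\sigma>0$, if the following holds. For all $M,\varepsilon>0$ and all sufficiently small $h>0$, there is a continuous map

$$\Phi:\big(E\cap(z+Mh\bar B)\big)\times[0,1]\to E$$

such that, for all $(w,s)$ in its domain,

$$\|\Phi(w,s)-w\|\le(s+\varepsilon)h,\qquad\langle\zeta,\Phi(w,s)-w\rangle\ge(\sigma s-\varepsilon)h.\tag{2.1}$$

The *critical normal cone* $\mathcal N(E,z)$ is the set of vectors that are not noncritical with any rate.

The set $E$ need not be closed. We call $v$ a *continuous tangent* to $E$ at $z$ if maps $\Phi$ exist, with the same quantifiers, that satisfy

$$\|\Phi(w,s)-w-shv\|\le\varepsilon h$$

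in place of (2.1).

**Lemma 2.1.** (i) *$\mathcal N(E,z)$ is a closed cone containing every Fréchet normal to $E$ at $z$.*

(ii) *If $\zeta\in\mathcal N(E,z)$ and $v$ is a continuous tangent, then $\langle\zeta,v\rangle\le0$.*

*Proof.* (i) Positive multiples of noncritical vectors are noncritical. If (2.1) holds and $\|\zeta'-\zeta\|\le\sigma/2$, then

$$\langle\zeta',\Phi(w,s)-w\rangle\ge\big(\tfrac12\sigma s-(1+\tfrac12\sigma)\varepsilon\big)h.\tag{2.2}$$

Hence the noncritical vectors form an open set. If $\zeta$ is noncritical, take $\varepsilon=\min\{1,\sigma/2\}$. The points $w_h=\Phi(z,1)\in E$ satisfy $\|w_h-z\|\le2h$ and $\langle\zeta,w_h-z\rangle\ge\sigma h/2$. Thus $\zeta$ is not a Fréchet normal.

(ii) Suppose that $\langle\zeta,v\rangle>0$, and put $c=\max\{1,\|v\|\}$. The maps $\Phi(w,s/c)$ show that $\zeta$ is noncritical with rate $\langle\zeta,v\rangle/c$. □

For $\phi:\mathbb R^n\to[-\infty,+\infty]$ finite at $x$, put

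$$\operatorname{epi}\phi=\{(x',y)\in\mathbb R^n\times\mathbb R\mid\phi(x')\le y\},\qquad\mathcal N\phi(x)=\mathcal N(\operatorname{epi}\phi,(x,\phi(x))).$$

Recall the *weak slope* [9] at $x$ of a function $\psi$ that is continuous near $x$. It is the supremum of those $\sigma\ge0$ for which there are $\delta>0$ and a continuous map $\mathcal H:(x+\delta B)\times[0,\delta]\to\mathbb R^n$ with

$$\|\mathcal H(x',\tau)-x'\|\le\tau,\qquad\psi(\mathcal H(x',\tau))\le\psi(x')-\sigma\tau.$$

The next result, proved in Appendix A, compares $\mathcal N$ with familiar objects.

**Proposition 2.1.** *Let $(\zeta,-\lambda)\in\mathcal N\phi(x)$. Then $\lambda\ge0$, and the following hold.*

(i) *If $\phi$ is Fréchet differentiable at $x$, then $\zeta=\lambda\nabla\phi(x)$.*

(ii) *If $\phi$ is Lipschitz near $x$, then $\zeta\in\lambda\,\partial^\diamond\phi(x)$.*

(iii) *If $\operatorname{epi}\phi$ is convex, then $\langle\zeta,x'-x\rangle\le\lambda(y-\phi(x))$ for every $(x',y)\in\operatorname{epi}\phi$.*

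(iv) *If $\operatorname{epi}\phi$ has a hypertangent vector at $(x,\phi(x))$, then $(\zeta,-\lambda)$ belongs to Clarke's normal cone at that point. This applies to every $\phi$ that is monotone for the coordinatewise order.*

(v) *If $\lambda=1$ and $\phi$ is finite and continuous near $x$, then $\phi-\langle\zeta,\cdot\rangle$ has weak slope zero at $x$.*

## 3 Necessary Condition for Optimality

Let $L:[0,\infty)\times\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $f:[0,\infty)\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be $\mathscr L\times\mathscr B^n\times\mathscr B^m$-measurable. Let $U:[0,\infty)\rightrightarrows\mathbb R^m$ have an $\mathscr L\times\mathscr B^m$-measurable graph, and let $\Omega(t)\subset\mathbb R^n$. We study the problem of [19]:

$$\begin{aligned}\min\ &\int_0^\infty L(t,x(t),u(t))\,dt\\ \text{s.t. }&\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\\ &x(t)\in\Omega(t)\ \text{ for every }t,\qquad x(0)=\bar x.\end{aligned}\tag{P}$$

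A *process* on an interval consists of a locally absolutely continuous $x(\cdot)$ and a measurable $u(\cdot)$ that satisfy these constraints there, apart from the initial condition. It is *admissible* if $L$ is integrable along it.

The value $V(t,x)\in[-\infty,+\infty]$ is the infimum of the cost over admissible processes on $[t,\infty)$ with $x(t)=x$, where $\inf\emptyset=+\infty$. By concatenation, every admissible process on a compact interval $[s,t]$ satisfies

$$V(s,x(s))\le\int_s^tL(\tau,x(\tau),u(\tau))\,d\tau+V(t,x(t)).\tag{3.1}$$

Fix a minimizing admissible process $(x_0(\cdot),u_0(\cdot))$ for (P). Then $V(t,x_0(t))$ is its cost on $[t,\infty)$. In particular,

$$V(t,x_0(t))\text{ is finite for every }t,\text{ and equality holds in (3.1) along }(x_0(\cdot),u_0(\cdot)).\tag{3.2}$$

### 3.1 Maximum Principle with an Infinite Horizon

**Hypothesis 3.1.** For every $T>0$, there are $r>0$ and an $\mathscr L\times\mathscr B^m$-measurable function $k:[0,T]\times\mathbb R^m\to[0,\infty)$ with the following properties.

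(i) $x_0(t)+r\bar B\subset\Omega(t)$ for every $t\in[0,T]$.

(ii) $(f,L)(t,\cdot,u)$ is Lipschitz of rank $k(t,u)$ on $x_0(t)+r\bar B$ for every $t\in[0,T]$ and $u\in U(t)$.

(iii) $k(\cdot,u_0(\cdot))$ is integrable on $[0,T]$.

Nothing is assumed about $V$ or about the behavior of the data at infinity. Define

$$H_P(t,x,u,p,\lambda)=\langle p,f(t,x,u)\rangle-\lambda L(t,x,u),\qquad H(t,x,p,\lambda)=\sup_{u\in U(t)}H_P(t,x,u,p,\lambda).$$

We write $\mathcal N_xV(t,x)$ for the critical normal cone of the function $V(t,\cdot)$ at $x$.

**Theorem 3.1.** *Under Hypothesis 3.1, there exist $\lambda\ge0$ and a locally absolutely continuous $p:[0,\infty)\to\mathbb R^n$, with $(p(t),\lambda)\ne0$ for every $t$, such that:*

(i) $-\dot p(t)\in\partial^\diamond_xH_P(t,x_0(t),u_0(t),p(t),\lambda)$ *a.e.;*

(ii) $H_P(t,x_0(t),u_0(t),p(t),\lambda)=H(t,x_0(t),p(t),\lambda)$ *a.e.;*

(iii) $(-p(t),-\lambda)\in\mathcal N_xV(t,x_0(t))$ *for every $t\in[0,\infty)$.*

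*Moreover, let $\ell:\mathbb R^n\to[-\infty,+\infty]$ be any given function with $\ell\le V(0,\cdot)$ and $\ell(\bar x)=V(0,\bar x)$. Then $(p(\cdot),\lambda)$ can be chosen to satisfy also*

(iv) $(-p(0),-\lambda)\in\mathcal N\ell(\bar x)$.

The case $\lambda=0$ cannot be excluded in this generality; see Halkin [11].

**Corollary 3.1.** *Suppose that Hypothesis 3.1 holds and that $V(t_*,\cdot)$ is Lipschitz near $x_0(t_*)$ for one $t_*\ge0$. Then Theorem 3.1 holds with $\lambda=1$, and:*

(i) *$V(t,\cdot)+\langle p(t),\cdot\rangle$ has weak slope zero at $x_0(t)$ whenever $V(t,\cdot)$ is finite and continuous near $x_0(t)$;*

(ii) *$-p(t)\in\partial_x^\diamond V(t,x_0(t))\subset\partial_xV(t,x_0(t))$ whenever $V(t,\cdot)$ is Lipschitz near $x_0(t)$.*

*Proof.* If $\lambda=0$, then Proposition 2.1(ii) gives $p(t_*)=0$, which is impossible. Divide the multiplier by $\lambda$ and apply Proposition 2.1(v) and (ii). □

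The hypotheses of [19, Theorem 3.1] imply Hypothesis 3.1 and make $V(t,\cdot)$ Lipschitz near $x_0(t)$ for all $t$. That theorem therefore follows, with its inclusion for $V$ valid at every time.

Our proof uses optimality only through (3.1) and (3.2). As in Khlopin [15], this allows other optimality criteria.

**Corollary 3.2.** *Let $(x_0(\cdot),u_0(\cdot))$ be a process starting at $\bar x$ that satisfies Hypothesis 3.1 and along which $L$ is locally integrable. Then the conclusion of Theorem 3.1 holds with $V$ replaced by any function $W:[0,\infty)\times\mathbb R^n\to[-\infty,+\infty]$ satisfying (3.1) and (3.2).*

For example, write $L_0(t)=L(t,x_0(t),u_0(t))$ and put

$$W(t,x)=\inf\ \limsup_{T\to\infty}\Big[\int_t^TL(s,x(s),u(s))\,ds-\int_0^TL_0(s)\,ds\Big].$$

The infimum is over processes with $x(t)=x$ and locally integrable running cost. Then (3.1) holds, and $W(t,x_0(t))\le-\int_0^tL_0\,ds$. Weak overtaking optimality means that $W(0,\bar x)\ge0$. By (3.1), this turns the last inequality into an equality and gives (3.2). The infimum may also be restricted by any condition on the behavior of $x(\cdot)$ at infinity that $x_0(\cdot)$ satisfies.

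### 3.2 Auxiliary Result

We deduce Theorem 3.1 from a finite-horizon theorem on invariant families of sets. Consider the system

$$\dot z(t)=g(t,z(t),u(t)),\qquad u(t)\in U(t)\quad\text{a.e. }t\in[0,T]\tag{3.3}$$

in $\mathbb R^N$, where $g$ and $U$ are measurable in the above sense. Fix a solution $(z_0(\cdot),u_0(\cdot))$ and sets $E(t)\subset\mathbb R^N$.

**Hypothesis 3.2.** (i) For some $r>0$ and some measurable $k$, the map $g(t,\cdot,u)$ is Lipschitz of rank $k(t,u)$ on $z_0(t)+r\bar B$ for all $t$ and $u\in U(t)$. The function $k(\cdot,u_0(\cdot))$ is integrable.

(ii) $z_0(t)\in E(t)$ for every $t$, and $z_0(0)\notin\operatorname{int}E(0)$.

(iii) If a solution of (3.3) on a subinterval $[s,t]$ stays within distance $r$ of $z_0(\cdot)$ and $z(t)\in E(t)$, then $z(s)\in E(s)$.

Put

$$G(t,\xi)=g(t,z_0(t)+\xi,u_0(t))-g(t,z_0(t),u_0(t)).$$

Let $D(t,q)$ be the Michel–Penot gradient of $\langle q,G(t,\cdot)\rangle$ at $0$. Let $\mathcal Q$ be the set of absolutely continuous $q:[0,T]\to\mathbb R^N$ such that

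$$\|q(0)\|=1,\qquad-\dot q(t)\in D(t,q(t))\quad\text{a.e.}$$

Here and below we disregard the null set on which $u_0(t)\notin U(t)$.

**Theorem 3.2.** *Under Hypothesis 3.2, some $q\in\mathcal Q$ satisfies:*

(a) *for a.e. $t$, the control $u_0(t)$ maximizes $\langle q(t),g(t,z_0(t),u)\rangle$ over $u\in U(t)$;*

(b) *$-q(t)\in\mathcal N(E(t),z_0(t))$ for every $t\in[0,T]$.*

#### 3.2.1 Adjoint Arcs and Variations of the Control

**Lemma 3.1.** *Let $\kappa$ be integrable, with $\kappa(t)\ge\max\{1,k(t,u_0(t))\}$.*

(i) *$\mathcal Q$ is compact in $C([0,T];\mathbb R^N)$, and its members vanish nowhere.*

(ii) *Let $R,M,\varepsilon>0$. There is a selection $a(t,q,\eta)\in D(t,q)$, measurable in $t$ and continuous in $(q,\eta)$, with the following property. For $0<h\le r/M$, $\|q\|\le R$ and $\|\eta\|\le M$,*

$$\langle a(t,q,\eta),\eta\rangle\le h^{-1}\langle q,G(t,h\eta)\rangle+\omega_h(t)+\varepsilon R^2\kappa(t),\tag{3.4}$$

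*where $\omega_h\ge0$ and $\int_0^T\omega_h\,dt\to0$ as $h\downarrow0$.*

*Proof.* Let $c(t,q;v)$ be the support function of $D(t,q)$. In the definition of the Michel–Penot derivative, $w$ and $h$ may be restricted to countable dense sets. Hence $c$ is measurable in $t$. Subadditivity gives

$$D(t,q)\subset\kappa(t)\|q\|\bar B,\qquad|c(t,q;v)-c(t,q';v)|\le\kappa(t)\|q-q'\|\,\|v\|.\tag{3.5}$$

Thus $D$ is measurable in $t$ and Hausdorff continuous in $q$.

(i) By Gronwall's inequality, $e^{-\|\kappa\|_1}\le\|q(t)\|\le e^{\|\kappa\|_1}$ for $q\in\mathcal Q$. Hence $\mathcal Q$ is bounded and equicontinuous. A continuous $q$ with $\|q(0)\|=1$ belongs to $\mathcal Q$ if and only if

$$\langle q(s)-q(t),v\rangle\le\int_s^tc(\tau,q(\tau);v)\,d\tau\quad\text{for all }s<t\text{ and all }v.$$

By (3.5), this condition is preserved under uniform limits.

(ii) Let $a(t,q,\eta)$ be the unique minimizer of $\langle a,\eta\rangle+\varepsilon\|a\|^2/\kappa(t)$ over $a\in D(t,q)$. The maximum theorem and its measurable version [1, Theorems 17.31 and 18.19] give the stated continuity and measurability. Comparison with a minimizer of $\langle\cdot,\eta\rangle$ over $D(t,q)$ yields

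$$\langle a(t,q,\eta),\eta\rangle\le-c(t,q;-\eta)+\varepsilon R^2\kappa(t).$$

Therefore (3.4) holds with the measurable function

$$\omega_h(t)=\max_{\|q\|\le R,\ \|\eta\|\le M}\big[-c(t,q;-\eta)-h^{-1}\langle q,G(t,h\eta)\rangle\big]^+.$$

Take $w=\eta$ and $v=-\eta$ in the definition of the Michel–Penot derivative. This shows that the expression in brackets has nonpositive upper limit as $h\downarrow0$. For fixed $t$, it is Lipschitz in $(q,\eta)$ uniformly in $h$. Hence $\omega_h(t)\to0$ by (U). Since $\omega_h\le2RM\kappa$, dominated convergence applies. □

The second lemma is the classical chattering construction.

**Lemma 3.2.** *Let $d\ge1$ be an integer, $0<h\le1/d$ and $\delta>0$. Let $\mathcal F\subset L^1[0,T]$ be compact. There are measurable sets $A_i(\theta)\subset[0,T]$, for $1\le i\le d$ and $\theta\in[0,1]$, with the following properties. Sets with different indices $i$ are disjoint, the set $A_i(\theta)\triangle A_i(\theta')$ has measure $hT|\theta-\theta'|$, and*

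$$\Big|\int_{A_i(\theta)}\varphi\,dt-h\theta\int_0^T\varphi\,dt\Big|\le\delta\quad\text{for all }\varphi\in\mathcal F.\tag{3.6}$$

*Proof.* Divide $[0,T]$ into cells of equal length $\tau$. In the cell beginning at $s$, assign to $A_i(\theta)$ the interval

$$[\,s+(i-1)h\tau,\ s+(i-1+\theta)h\tau\,).$$

The function $\mathbf 1_{A_i(\theta)}-h\theta$ is bounded by $1$ and has mean zero on each cell. For continuous $\varphi$, the left side of (3.6) therefore tends to zero with $\tau$, uniformly in $i$ and $\theta$. To conclude, approximate $\mathcal F$ within $\delta/2$ in $L^1$ by finitely many continuous functions. □

#### 3.2.2 Proof of Theorem 3.2

Suppose that no member of $\mathcal Q$ satisfies both (a) and (b).

**[Step 1]: Reduction to finitely many variations.** Call a measurable selection $u(\cdot)$ of $U$ a *comparison control* if $k(\cdot,u(\cdot))$ and

$$b_u(t)=g(t,z_0(t),u(t))-g(t,z_0(t),u_0(t))$$

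are integrable.

If $q\in\mathcal Q$ violates (a), then $\int_0^T\langle q,b_u\rangle\,dt>0$ for some comparison control. Indeed, the measurable projection and selection theorems [1, Chapter 18] give a measurable $u(t)\in U(t)$ with $\langle q(t),b_u(t)\rangle>0$ on a set of positive measure. Shrink this set so that $k(t,u(t))$ and $b_u(t)$ are bounded on it, and use $u_0$ elsewhere.

If $q\in\mathcal Q$ violates (b), then $-q(t)$ is noncritical for $E(t)$ at $z_0(t)$ for some $t$.

Since $\mathcal Q$ is compact, we can thus find:

- comparison controls $u_1,\dots,u_d$, for which we write $b_i=b_{u_i}$;
- times $t_1\le\dots\le t_l$ in $[0,T]$;
- vectors $\zeta_j$, noncritical for $E(t_j)$ at $z_0(t_j)$ with rates $\sigma_j$,

such that the open sets

$$\Big\{q\ \Big|\ \int_0^T\langle q,b_i\rangle\,dt>0\Big\},\qquad\big\{q\ \big|\ \|q(t_j)+\zeta_j\|<\tfrac12\sigma_j\big\}$$

cover $\mathcal Q$. Adding $u_0$ to the list if necessary, we assume $d\ge1$. The case $l=0$ is allowed.

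Define continuous functions from $C([0,T];\mathbb R^N)$ to $[0,1]$ by

$$\alpha_i(q)=\min\Big\{1,\Big[\int_0^T\langle q,b_i\rangle\,dt\Big]^+\Big\},\qquad\beta_j(q)=\Big[1-\frac{2\|q(t_j)+\zeta_j\|}{\sigma_j}\Big]^+.$$

The continuous function

$$\Psi(q)=\sum_{i=1}^d\alpha_i(q)\int_0^T\langle q,b_i\rangle\,dt+\frac12\sum_{j=1}^l\sigma_j\beta_j(q)$$

is positive on $\mathcal Q$. Hence there is $\gamma>0$ with $\Psi\ge\gamma$ on $\mathcal Q$; this is vacuous if $\mathcal Q$ is empty. Put

$$\kappa(t)=1+\sum_{i=0}^dk(t,u_i(t)),\qquad R=e^{\|\kappa\|_1},\qquad M=R\Big(1+2l+\sum_{i=1}^d(\|b_i\|_1+1)\Big).$$

Let $\mathcal K$ be the set of absolutely continuous $q$ with

$$\|q(0)\|\le1,\qquad\|\dot q(t)\|\le\kappa(t)\exp\Big(\int_0^t\kappa\,ds\Big)\quad\text{a.e.}$$

It is a nonempty compact convex subset of $C([0,T];\mathbb R^N)$. Its members satisfy $\|q(t)\|\le\exp(\int_0^t\kappa\,ds)\le R$.

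**[Step 2]: A perturbed arc for each $q\in\mathcal K$.** Fix $\varepsilon\in(0,1)$, and take $a$ and $\omega_h$ from Lemma 3.1. Choose $h>0$ so small that

$$h\le\min\{\varepsilon,1/d\},\qquad Mh<r,\qquad\int_0^T\omega_h\,dt\le\varepsilon,$$

and so small that Definition 2.1 provides a map $\Phi_j$ for each $\zeta_j$ with these $M,\varepsilon,h$. Apply Lemma 3.2 with $\delta=\varepsilon h$ to the compact family consisting of $\kappa$, the functions $\|b_i(\cdot)\|$, and the functions $\langle q(\cdot),b_i(\cdot)\rangle$ with $q\in\mathcal K$.

For $q\in\mathcal K$, put $A_i^q=A_i(\alpha_i(q))$. Let $u^q$ equal $u_i$ on $A_i^q$, and $u_0$ outside these sets. We build an arc with jumps, working backward in time. Put $t_0=0$, $t_{l+1}=T$ and $w_{l+1}^-=z_0(T)$. For $j=l,\dots,0$, solve

$$\dot z=g(t,z,u^q(t))\ \text{ on }[t_j,t_{j+1}],\qquad z(t_{j+1})=w_{j+1}^-,$$

and let $w_j^+$ be the value of this solution at $t_j$. If $j\ge1$, put

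$$w_j^-=\Phi_j(w_j^+,\beta_j(q)).$$

Write $w^q=w_0^+$, and write $\xi^q=z-z_0$ on each piece.

We check that the construction is possible. As long as it is defined and stays within distance $Mh$ of $z_0(\cdot)$, we have

$$\|\dot\xi^q\|\le\kappa\|\xi^q\|+\sum_i\mathbf 1_{A_i^q}\|b_i\|.$$

Each jump has norm at most $2h$ by (2.1). By (3.6), $\int_{A_i^q}\|b_i\|\,dt\le h(\|b_i\|_1+1)$. Gronwall's inequality bounds the distance from $z_0(\cdot)$, before and after each jump, by

$$R\Big(2l+\sum_i(\|b_i\|_1+1)\Big)h<Mh.$$

Thus the solutions exist on all the pieces. If $w_{j+1}^-\in E(t_{j+1})$, then Hypothesis 3.2(iii) gives $w_j^+\in E(t_j)$. So $\Phi_j$ can be applied, and $w_j^-\in E(t_j)$. By backward induction the construction is well defined, and

$$w^q\in E(0),\qquad\|\xi^q(t)\|\le Mh.\tag{3.7}$$

Suppose that $q_\nu\to q$ in $\mathcal K$. The measure of $\{t\mid u^{q_\nu}(t)\ne u^q(t)\}$ tends to zero. On this set, within distance $Mh$ of $z_0(\cdot)$, the two vector fields differ by at most the integrable function $2Mh\kappa+2\sum_i\|b_i\|$. Apply Gronwall's inequality on each piece, and the continuity of $\Phi_j$ and $\beta_j$ at each jump. It follows that $\xi^{q_\nu}\to\xi^q$ uniformly on each piece and that $w^{q_\nu}\to w^q$.

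**[Step 3]: The fixed point.** By Hypothesis 3.2(ii), there is $z^*\notin E(0)$ with $\|z^*-z_0(0)\|\le\varepsilon h$. Let $\Pi$ be the projection onto $\bar B$, and define

$$\Gamma(q)(t)=\Pi\big(q(0)+w^q-z^*\big)-\int_0^ta\big(s,q(s),h^{-1}\xi^q(s)\big)\,ds.$$

By (3.5), $\Gamma$ maps $\mathcal K$ into itself. It is continuous by Step 2 and dominated convergence. Schauder's theorem gives a fixed point $q$. From now on we drop the superscript $q$.

The equality $q(0)=\Pi(q(0)+w-z^*)$ says that $w-z^*$ is normal to $\bar B$ at $q(0)$. This vector is nonzero, because $w\in E(0)$ and $z^*\notin E(0)$. Therefore $\|q(0)\|=1$, and $w-z^*$ is a positive multiple of $q(0)$. Consequently,

$$q\in\mathcal Q,\qquad-\langle q(0),w-z_0(0)\rangle\le\varepsilon h.\tag{3.8}$$

**[Step 4]: The contradiction.** Almost everywhere,

$$\dot\xi=G(t,\xi)+\sum_i\mathbf 1_{A_i}(b_i+e_i),$$

where $e_i=g(t,z_0+\xi,u_i)-g(t,z_0,u_i)-G(t,\xi)$. By (3.7), $\|e_i\|\le2Mh\kappa$. Since $-\dot q=a(t,q,\xi/h)$, inequality (3.4) gives

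$$\frac d{dt}\langle q,\xi\rangle\ge-h\omega_h-\varepsilon hR^2\kappa+\sum_i\mathbf 1_{A_i}\big(\langle q,b_i\rangle-2RMh\kappa\big).$$

By (3.6),

$$\int_{A_i}\kappa\,dt\le h(\|\kappa\|_1+1),\qquad\int_{A_i}\langle q,b_i\rangle\,dt\ge h\alpha_i(q)\int_0^T\langle q,b_i\rangle\,dt-\varepsilon h.$$

Using $h\le\varepsilon$, we obtain

$$\sum_{j=0}^l\int_{t_j}^{t_{j+1}}\frac d{dt}\langle q,\xi\rangle\,dt\ge h\sum_i\alpha_i(q)\int_0^T\langle q,b_i\rangle\,dt-K_1\varepsilon h,\tag{3.9}$$

where $K_1=1+R^2\|\kappa\|_1+d+2dRM(\|\kappa\|_1+1)$.

Next consider the jumps $\Delta_j=w_j^--w_j^+$. If $\beta_j(q)=0$, then $\|\Delta_j\|\le\varepsilon h$. If $\beta_j(q)>0$, then $\|q(t_j)+\zeta_j\|<\sigma_j/2$, and (2.2) applies with $\zeta'=-q(t_j)$. Combining the two cases gives

$$-\sum_{j=1}^l\langle q(t_j),\Delta_j\rangle\ge\frac h2\sum_{j=1}^l\sigma_j\beta_j(q)-K_2\varepsilon h,\tag{3.10}$$

where $K_2=\sum_j(R+1+\sigma_j/2)$.

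Since $w_{l+1}^-=z_0(T)$, the left sides of (3.9) and (3.10) add up to $-\langle q(0),w-z_0(0)\rangle$. By (3.8),

$$\varepsilon h\ge h\Psi(q)-(K_1+K_2)\varepsilon h\ge h\gamma-(K_1+K_2)\varepsilon h.$$

The constants $\gamma$, $K_1$ and $K_2$ do not depend on $\varepsilon$ or $h$. Taking $\varepsilon<\gamma/(1+K_1+K_2)$ gives a contradiction. □

### 3.3 Proof of Theorem 3.1

We use only Hypothesis 3.1, (3.1) and (3.2), so the argument also proves Corollary 3.2. If no function $\ell$ is given, take $\ell=V(0,\cdot)$.

Let $N=n+1$ and $z=(x,y)$. For $t\ge0$, put

$$g(t,z,u)=\big(f(t,x,u),-L(t,x,u)\big),\qquad z_0(t)=\big(x_0(t),V(t,x_0(t))\big),\qquad E(t)=\operatorname{epi}V(t,\cdot).$$

For $-1\le t<0$, put $g=0$, $U(t)=\{0\}$, $u_0(t)=0$, $z_0(t)=z_0(0)$ and $E(t)=\operatorname{epi}\ell$. By (3.2), the pair $(z_0(\cdot),u_0(\cdot))$ solves (3.3).

We verify Hypothesis 3.2 on $[-1,T]$, with $-1$ as initial time. Condition (i) follows from Hypothesis 3.1. Condition (ii) holds because points directly below $(\bar x,\ell(\bar x))$ lie outside $\operatorname{epi}\ell$.

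For (iii), first let $0\le s<t$. A solution that stays within distance $r$ of $z_0(\cdot)$ satisfies the state constraint, and $L=-\dot y$ is integrable along it. If $z(t)\in E(t)$, then (3.1) gives

$$V(s,x(s))\le y(s)-y(t)+V(t,x(t))\le y(s).$$

The case $s<0$ follows because solutions are constant on $[-1,0]$ and $E(0)\subset\operatorname{epi}\ell$.

For each integer $\nu\ge1$, Theorem 3.2 gives an arc $q^\nu=(p^\nu,\lambda^\nu)$ on $[-1,\nu]$. It is constant on $[-1,0]$, so $\|q^\nu(0)\|=1$. Since $g$ does not depend on $y$,

$$D(t,(p,\lambda))=\partial_x^\diamond H_P(t,x_0(t),u_0(t),p,\lambda)\times\{0\}\quad\text{for }t\ge0.$$

Hence $\lambda^\nu$ is constant, and $q^\nu$ satisfies (i)–(iii) on $[0,\nu]$, as well as (iv).

Fix $T$. For $\nu\ge T$, the restrictions of $q^\nu$ to $[0,T]$ lie in the compact set $\mathcal Q$ associated with that interval. A diagonal subsequence therefore converges locally uniformly to an arc $(p(\cdot),\lambda)$. By Lemma 3.1(i), this arc satisfies (i) and vanishes nowhere. The inequalities expressing (ii) pass to the limit outside a countable union of null sets. Conditions (iii) and (iv) pass to the limit because the cones are closed. Finally, $\lambda\ge0$ by Proposition 2.1. □

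## 4 Normality and Transversality Conditions

### 4.1 Normal Multipliers

A one-sided bound at the initial time is enough to obtain a normal multiplier that satisfies the sensitivity relation at all times.

**Theorem 4.1.** *Suppose that Hypothesis 3.1 holds.*

(i) *If $V(0,x)\ge V(0,\bar x)-K\|x-\bar x\|$ for $x$ near $\bar x$, then conclusions (i)–(iii) of Theorem 3.1 hold with $\lambda=1$ and $\|p(0)\|\le K$.*

(ii) *If $\zeta$ is a Fréchet subgradient of $V(0,\cdot)$ at $\bar x$, then they hold with $\lambda=1$ and $p(0)=-\zeta$.*

*Proof.* For (i), take

$$\ell(x)=\min\{V(0,x),\,V(0,\bar x)-K\|x-\bar x\|\}.$$

This function is Lipschitz of rank $K$ near $\bar x$. Theorem 3.1(iv) and Proposition 2.1(ii) give $\|p(0)\|\le\lambda K$. Nontriviality then forces $\lambda>0$.

For (ii), take

$$\ell(x)=\min\{V(0,x),\,V(0,\bar x)+\langle\zeta,x-\bar x\rangle\}.$$

This function is Fréchet differentiable at $\bar x$ with gradient $\zeta$. Proposition 2.1(i) gives $-p(0)=\lambda\zeta$, and again $\lambda>0$. □

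### 4.2 Transversality Condition at Infinity

The usual transversality condition requires control of $V$ along rays only. Deriving it from proportional changes of the state is a known idea in variational problems; see Kamihigashi [13].

**Theorem 4.2.** *Suppose that Hypothesis 3.1 holds and that there are $\gamma_1,\gamma_2\in\mathbb R$ with the following property. For each sufficiently large $t$, all $x$ near $x_0(t)$ and all $\theta$ near $1$,*

$$V(t,\theta x)\le\theta^{\gamma_1}V(t,x)\ \text{ if }\theta\le1,\qquad V(t,\theta x)\le\theta^{\gamma_2}V(t,x)\ \text{ if }\theta\ge1.$$

*Then every multiplier satisfying Theorem 3.1(iii) satisfies $\lim_{t\to\infty}\langle p(t),x_0(t)\rangle=0$.*

*Proof.* Fix a large $t$ and put $y_0=V(t,x_0(t))$. Consider the maps $(x,y)\mapsto(\theta x,\theta^\gamma y)$, with $(\theta,\gamma)=(1-sh,\gamma_1)$ or $(1+sh,\gamma_2)$. For small $h$, they send the part of $\operatorname{epi}V(t,\cdot)$ within distance $Mh$ of $(x_0(t),y_0)$ into the epigraph. Their displacements are

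$$-sh\,(x_0(t),\gamma_1y_0)+O(h^2)\quad\text{and}\quad sh\,(x_0(t),\gamma_2y_0)+O(h^2),$$

respectively. Thus $-(x_0(t),\gamma_1y_0)$ and $(x_0(t),\gamma_2y_0)$ are continuous tangents. Lemma 2.1(ii) gives

$$\lambda\gamma_1V(t,x_0(t))\le-\langle p(t),x_0(t)\rangle\le\lambda\gamma_2V(t,x_0(t)).$$

Finally, $V(t,x_0(t))$ is the tail of a convergent integral, so it tends to zero. □

The assumption holds if $V(t,\cdot)$ is positively homogeneous of a fixed degree, whether or not it is convex or continuous. It also holds, with $\gamma_1=1$ and $\gamma_2=0$, if $V(t,\cdot)$ is convex, nonincreasing along rays and satisfies $V(t,0)\le0$.

## 5 Comparison with Clarke's Constructions

### 5.1 Lipschitz Value Functions

**Example 5.1.** Let $n=2$, $\Omega(t)=\mathbb R^2$, $U(t)=\{0\}$, $f=0$ and $\bar x=0$. Let $L=e^{-t}\phi(x)$, where

$$\phi(x)=\big|x_2-|x_1|\big|.$$

Then $V=e^{-t}\phi$. The function $\phi$ is positively homogeneous and piecewise linear, with gradients $(\pm1,\pm1)$. Hence

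$$\partial^\diamond\phi(0)=\partial\phi(0)=[-1,1]^2.$$

For every $\zeta$ in this square, the arc $p(t)=-e^{-t}\zeta$ satisfies all the conclusions of [19, Theorem 3.1].

Suppose that $|\zeta_1|>|\zeta_2|$, and put $e=\operatorname{sign}\zeta_1$. For $\tau\ge0$, the map

$$x\mapsto\big(x_1+\tau e,\ x_2+|x_1+\tau e|-|x_1|\big)$$

preserves $\phi$ and moves points by at most $2\tau$. It increases $\langle\zeta,x\rangle$ by at least $(|\zeta_1|-|\zeta_2|)\tau$. So $\phi-\langle\zeta,\cdot\rangle$ has positive weak slope at $0$, and $(\zeta,-1)\notin\mathcal N\phi(0)$ by Proposition 2.1(v). Theorem 3.1 therefore excludes half of the square.

If $\zeta$ is a corner of the square, then $(\zeta,-1)\in\mathcal N\phi(0)$. Indeed, let $\bar w$ be a relative interior point of the corresponding face of the graph. For some $\rho\in(0,1)$, the epigraph coincides on $\bar w+2\rho\bar B$ with a half-space whose outward normal is $(\zeta,-1)$. By homogeneity, (2.1) fails for $w=h\bar w$, $s=\rho$ and $\varepsilon<\min\{\rho,\sigma\rho\}$. In particular, $\mathcal N\phi(0)$ is not convex.

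### 5.2 Failure of Clarke's Normal Cone

The obvious candidate for a non-Lipschitz sensitivity relation uses Clarke's normal cone to the epigraph. It fails on a whole interval of times, as do the versions with the hypograph or the graph.

**Example 5.2.** Let $n=2$, $m=1$, $\Omega(t)=\mathbb R^2$, $U(t)=[-1,1]$ and $\bar x=0$. Choose smooth nonnegative functions $\rho_1$ and $\rho_2$ of integral one, supported in $(0,1)$ and $(2,3)$ respectively. Put

$$\Lambda(s,a)=\frac{2\sqrt2}{\pi}\,\frac{a^2s^2}{1+a^2s^4}\ \text{ for }s\ge0,\qquad\Lambda(s,a)=0\ \text{ for }s<0.$$

The substitution $s'=|a|^{1/2}s$ gives $\int_0^\infty\Lambda(s,a)\,ds=|a|^{1/2}$. Define the $C^1$ data

$$f(t,x,u)=(\rho_1(t)u,\rho_2(t)u),\qquad L(t,x,u)=\Lambda(t-3,x_1)-\Lambda\big(t-3,[\,|x_2|-1]^+\big).$$

The state is constant after time $3$. So every process starting no later than time $3$ is admissible and has cost

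$$|x_1(3)|^{1/2}-\big([\,|x_2(3)|-1]^+\big)^{1/2}.$$

Starting from $\bar x=0$ at time $0$, we have $|x_2(3)|\le1$. Hence the zero process is minimizing, and it satisfies Hypothesis 3.1. The value function is continuous, and

$$V(t,x)=|x_1|^{1/2}-|x_2|^{1/2}\quad\text{for }1\le t\le2.$$

Let $(p(\cdot),\lambda)$ be any nontrivial multiplier of the maximum principle. The adjoint equation makes $p$ constant on $[0,3]$. The maximum condition at $u_0=0$ gives $p_1=0$ on the support of $\rho_1$ and $p_2=0$ on that of $\rho_2$. Thus

$$(-p(t),-\lambda)=(0,0,-\lambda),\quad\lambda>0,\qquad\text{for }1\le t\le2.\tag{5.1}$$

Fix such a $t$. Let $(\zeta,\mu)$ be a Fréchet normal to the graph of $V(t,\cdot)$ at the point over $x$. If $x_i\ne0$, the graph contains a smooth curve through this point in the $i$th coordinate direction, with slope of modulus $\frac12|x_i|^{-1/2}$. If $x=0$, both $(0,0,1)$ and $(0,0,-1)$ are limits of secant directions. In all cases,

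$$|\mu|\le2\|x\|^{1/2}\|\zeta\|.$$

So every limiting normal to the graph at the origin has $\mu=0$.

A nonzero Fréchet normal to the epigraph or the hypograph is also a Fréchet normal to the graph. Clarke's normal cone is the closed convex hull of the limiting normals. Therefore the Clarke cones at the origin of the epigraph, the hypograph and the graph all lie in the plane $\{\mu=0\}$. By (5.1), no nontrivial multiplier belongs to any of them, with either sign, at any time in $[1,2]$.

By Theorem 3.1, the vector (5.1) does belong to $\mathcal N_xV(t,0)$. This can also be seen directly. The segment $\{(0,x_2,0)\mid|x_2|\le3h\}$ lies in the epigraph. After a continuous displacement of size at most $2h$, it still meets the plane $\{x_2=0\}$, where $V(t,\cdot)\ge0$. It therefore cannot be pushed strictly downward within the epigraph.

## A Properties of the Critical Normal Cone

*Proof of Proposition 2.1.* Write $E=\operatorname{epi}\phi$ and $z=(x,\phi(x))$. Upward translations show that $(0,1)$ is a continuous tangent. Hence $\lambda\ge0$ by Lemma 2.1(ii).

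(i), (ii) Fix $v\in\mathbb R^n$. Put $\rho=\langle\nabla\phi(x),v\rangle$ in case (i), and $\rho=\phi^\diamond(x;v)$ in case (ii). Given $M,\varepsilon>0$, for small $h$ we have

$$\phi(x+hw+shv)\le\phi(x+hw)+sh\rho+\varepsilon h\quad\text{for all }\|w\|\le M,\ s\in[0,1].$$

In case (i), this follows from differentiability at $x$. In case (ii), it follows from the definition of $\phi^\diamond$ and (U). The maps

$$\Phi((x',y),s)=(x'+shv,\ y+sh\rho+\varepsilon h)$$

then show that $(v,\rho)$ is a continuous tangent. So $\langle\zeta,v\rangle\le\lambda\rho$ for every $v$, which proves both assertions.

(iii) Let $w'\in E$. For $h\le1$, the map $\Phi(w,s)=w+sh(w'-w)$ takes values in $E$. It differs from $w+sh(w'-z)$ by at most $Mh^2$. Hence $w'-z$ is a continuous tangent, and Lemma 2.1(ii) applies.

(iv) A vector $v$ is hypertangent if $w+\tau v'\in E$ for all $w\in E$ near $z$, all $v'$ near $v$ and all small $\tau>0$. Such a vector is a continuous tangent, with $\Phi(w,s)=w+shv$. By Rockafellar's theorem [7, Theorem 2.4.8], if hypertangents exist, then they form the interior of Clarke's tangent cone. They are therefore dense in that convex cone, and $(\zeta,-\lambda)$ lies in its polar. If $\phi$ is nonincreasing, then $(1,\dots,1,1)$ is hypertangent. If $\phi$ is nondecreasing, then $(-1,\dots,-1,1)$ is hypertangent.

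(v) Suppose that $\phi-\langle\zeta,\cdot\rangle$ has positive weak slope, and take $\sigma>0$ and $\mathcal H$ as in its definition. Put $c=1+\|\zeta\|+\sigma$, $\tau=sh/c$ and $x''=\mathcal H(x',\tau)$. For small $h$, the continuous map

$$\Phi((x',y),s)=\big(x'',\ y+\langle\zeta,x''-x'\rangle-\sigma\tau\big)$$

is defined on $(E\cap(z+Mh\bar B))\times[0,1]$ and takes values in $E$. It moves points by at most $sh$, and it increases the linear form $\langle(\zeta,-1),\cdot\rangle$ by $\sigma sh/c$. Thus $(\zeta,-1)$ is noncritical, a contradiction. □

## References

[1] Aliprantis, C. D. and K. C. Border, (2006). *Infinite Dimensional Analysis: A Hitchhiker's Guide*, 3rd edn., Berlin, Springer.

[2] Basco, V., P. Cannarsa and H. Frankowska, (2018). "Necessary conditions for infinite horizon optimal control problems with state constraints", *Mathematical Control and Related Fields*, vol. 8, pp. 535–555.

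[3] Bettiol, P., H. Frankowska and R. B. Vinter, (2015). "Improved sensitivity relations in state constrained optimal control", *Applied Mathematics and Optimization*, vol. 71, pp. 353–377.

[4] Bokanowski, O., A. Désilles and H. Zidani, (2021). "Relationship between maximum principle and dynamic programming in presence of intermediate and final state constraints", *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 27, article 91.

[5] Campa, I. and M. Degiovanni, (2000). "Subdifferential calculus and nonsmooth critical point theory", *SIAM Journal on Optimization*, vol. 10, pp. 1020–1048.

[6] Cannarsa, P. and H. Frankowska, (2018). "Value function, relaxation, and transversality conditions in infinite horizon optimal control", *Journal of Mathematical Analysis and Applications*, vol. 457, pp. 1188–1217.

[7] Clarke, F. H., (1983). *Optimization and Nonsmooth Analysis*, New York, Wiley.

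[8] Clarke, F. H. and R. B. Vinter, (1987). "The relationship between the maximum principle and dynamic programming", *SIAM Journal on Control and Optimization*, vol. 25, pp. 1291–1311.

[9] Degiovanni, M. and M. Marzocchi, (1994). "A critical point theory for nonsmooth functionals", *Annali di Matematica Pura ed Applicata*, vol. 167, pp. 73–100.

[10] Frankowska, H. and N. Sagara, (2018). "Value functions and optimality conditions for nonconvex variational problems with an infinite horizon in Banach spaces", arXiv:1801.00400.

[11] Halkin, H., (1974). "Necessary conditions for optimal control problems with infinite horizons", *Econometrica*, vol. 42, pp. 267–272.

[12] Ioffe, A. and E. Schwartzman, (1996). "Metric critical point theory 1. Morse regularity and homotopic stability of a minimum", *Journal de Mathématiques Pures et Appliquées*, vol. 75, pp. 125–153.

[13] Kamihigashi, T., (2001). "Necessity of transversality conditions for infinite horizon problems", *Econometrica*, vol. 69, pp. 995–1012.

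[14] Katriel, G., (1994). "Mountain pass theorems and global homeomorphism theorems", *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, vol. 11, pp. 189–209.

[15] Khlopin, D. V., (2015). "On Lipschitz continuity of value functions for infinite horizon problem", arXiv:1508.06777.

[16] Khlopin, D. V., (2019). "Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions", arXiv:1910.12092.

[17] Michel, P. and J.-P. Penot, (1984). "Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes", *Comptes Rendus de l'Académie des Sciences de Paris, Série I*, vol. 298, pp. 269–272.

[18] Pontryagin, L. S., V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, (1962). *The Mathematical Theory of Optimal Processes*, New York, Wiley.

[19] Sagara, N., (2008). "Value functions and transversality conditions for infinite-horizon optimal control problems", Working Paper 143, Institute of Comparative Economic Studies, Hosei University.

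[20] Sussmann, H. J., (2008). "Generalized differentials, variational generators, and the maximum principle with state constraints", in *Nonlinear and Optimal Control Theory*, Lecture Notes in Mathematics 1932, Berlin, Springer.

[21] Vichery, N., (2013). "Homological differential calculus", arXiv:1310.4845.

[22] Vinter, R. B., (1988). "New results on the relationship between dynamic programming and the maximum principle", *Mathematics of Control, Signals, and Systems*, vol. 1, pp. 97–105.

[23] Ye, J. J., (1993). "Nonsmooth maximum principle for infinite-horizon problems", *Journal of Optimization Theory and Applications*, vol. 76, pp. 485–500.
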